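# The cost of a Kaczmarz column sweep in sequential passes over the rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Popa's hybrid Kaczmarz - Conjugate Gradient algorithm gives up the column sweep of the Extended Kaczmarz method, because that sweep is expensive when the $m\times n$ matrix is generated row by row. We determine how expensive it has to be. Suppose that the columns are normalized, the rows come in a prescribed order, and each pass over them accumulates at most $S\ge n$ bits. For $e^{-n/\sqrt S}\le\varepsilon\le 1/10$, we prove that every randomized algorithm which reproduces one sweep of a unit vector with error $\varepsilon$ needs, in the worst case, at least a constant times $(n\ln(1/\varepsilon)/\sqrt S)^{1/2}$ passes. This holds already for $m\le n$. For $m\le n^{\ln n}$ we construct an algorithm, which stores the results of all its passes, that attains the bound up to a factor $O(\ln^4 n)$. For $S=n$ and fixed accuracy, the cost in this model is therefore $n^{1/4}$ passes, up to logarithmic factors.

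**2020 MS Classification:** 65F10, 65F20, 68Q11, 68Q17

**Key words and phrases:** extended Kaczmarz algorithm, row-generated matrix, Gauss-Seidel sweep, multi-pass lower bounds, communication complexity

## 1 Introduction

In large image reconstruction problems, the $m\times n$ matrix of the least squares problem $\|Ax-b\|=\min!$ is often not stored. Its rows are recomputed from the scanning geometry, one after another, and the cost of a method is governed by the number of such passes. We write $A_i$ for the $i$-th row and $A^j$ for the $j$-th column, both viewed as column vectors. Popa [15] distinguishes two kinds of computations.

**Example 1: sums over the rows.** The vector $A^Ty=\sum_i y_iA_i$ is accumulated in one pass. The same is true for $A^TAx$, or for any short list of entries of $A^TA$.

**Example 2: the column sweep.** For $j=1,\dots,n$, replace $y$ by
$$\varphi_j(y)=y-\frac{\langle y,A^j\rangle}{\|A^j\|^2}A^j .$$
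Each scalar product involves all the rows, and it depends on the preceding ones.

Every iteration of the Kaczmarz Extended algorithm (KE) of [14] contains a column sweep. The hybrid algorithm KECG of [15] replaces it by a conjugate gradient step, which takes a fixed number of passes. In the experiment of [15], this reduces the time from 1010 to 105 minutes, but the KE image is somewhat better. The natural improvement would be to obtain the KE iterates themselves at the price of KECG, by reorganizing the sweep or by approximating it.

We show that, for general matrices whose rows come in a prescribed order, this is impossible. With nearly linear storage, even an approximation with error $1/10$ requires about $n^{1/4}$ passes, whatever the algorithm. We also show that the exponent is sharp when the results of earlier passes may be kept. The standard reorganization of the sweep takes about $n^{1/2}$ passes.

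Section 2 defines the model and describes earlier work. Section 3 contains the lower bound (Theorem 2). Its main ingredient is a communication bound for applying a long product of random orthogonal matrices to a vector (Theorem 1). Section 4 contains the matching algorithm (Theorem 3).

## 2 The column sweep and row-generation algorithms

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. All constants, including those in $O(\cdot)$, are absolute. The sweep
$$\Phi=\varphi_n\circ\dots\circ\varphi_1$$
is linear and does not change when the columns are scaled. We therefore assume
$$\|A^j\|=1\quad(j=1,\dots,n),\qquad \|y\|=1. \tag{1}$$
Up to the numbering of the columns, KE is the following method.

**Algorithm KE** ([14]). Given $x^0$ and $y^0=b$, compute
$$y^{k+1}=\Phi(y^k),\qquad x^{k+1}=(f_1\circ\dots\circ f_m)(x^k),$$
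where $f_i$ is the orthogonal projection onto the hyperplane $\langle A_i,x\rangle=b_i-y_i^{k+1}$.

**Definition 1** A *row-generation algorithm* with $p\ge1$ passes and an $S$-bit accumulator works as follows.

- In each pass, the pairs $(A_i,y_i)$ are presented in the order $i=1,\dots,m$.
- The accumulator starts each pass at zero. At the end of the pass, its content is appended to a permanent *record*.
- After each row, the accumulator is replaced by an arbitrary measurable function of its content, of $(i,A_i,y_i)$, of the record, and of a random seed independent of the input.
- In the last pass, a real number $\tilde y_i$ is output at row $i$, as a function of the same data.

The algorithm has *accuracy* $\varepsilon$ if, for every input satisfying (1), $\|\tilde y-\Phi(y)\|\le\varepsilon$ with probability at least $0.99$.

Arithmetic is free in this model. Any method that reads the rows in order and has $S$ bits of memory in total is a special case. We shall use the parameters
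$$N=\frac n{\sqrt S},\qquad \ell=\ln\frac1\varepsilon . \tag{2}$$

Let $M=I+L$ be the lower triangular part of $A^TA$, with $L$ strictly lower triangular. Let $z_j$ be the coefficient of $A^j$ subtracted in Example 2. The sweep is a Gauss-Seidel step for the normal equations (see [4]):
$$\Phi(y)=y-Az,\qquad Mz=A^Ty,\qquad \|z\|^2=\|y\|^2-\|\Phi(y)\|^2\le1. \tag{3}$$
Since $M+M^T=I+A^TA$ and $|M_{ij}|\le1$, we have
$$\langle Mx,x\rangle\ge\tfrac12\|x\|^2,\qquad \|M\|\le n . \tag{4}$$
The same inequalities hold for all principal submatrices of $M$.

**Remark 1** With room for $s$ numbers, one pass can accumulate a diagonal block of $M$ of order about $\sqrt s$, together with its current right hand side. Block forward substitution in (3) then takes $O(n/\sqrt s)$ passes for $s\le n^2$. This is the unrolling used in communication-avoiding coordinate descent [6], and it is the best published bound for our problem that we know.

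**Remark 2** The trade-offs between synchronization and communication in [17] concern schedules of a given computation graph, so they do not restrict other algorithms. A quadratic memory bound for solving linear equations in one pass is proved in [5]. Polynomial lower bounds on the number of passes are known for several exact graph problems [1, 2], through variants of pointer chasing [13]. The problem closest to our Theorem 1 is the product of a chain of matrices with a vector, studied in [10] over $\mathbb F_2$, with one processor per matrix on a line network. In our setting two players each hold half of the matrices, and only a rough Euclidean approximation is required.

## 3 The lower bound

We first study a game between two players. Let $r$ be a multiple of 8, larger than a suitable absolute constant $r_0$. Let $U_1,V_1,\dots,U_K,V_K$ be independent Haar distributed matrices in the orthogonal group $\mathrm O(r)$, and put
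$$u_1=e_1,\qquad u_{j+1}=V_jU_ju_j\quad(j=1,\dots,K).$$
Alice knows $X=(U_1,\dots,U_K)$ and Bob knows $Y=(V_1,\dots,V_K)$. Following a deterministic measurable protocol, they alternately send $q$ messages of prescribed lengths, with $B$ bits in total. Alice then outputs a vector $\tilde u$, and we assume that
$$\mathbf E\|\tilde u-u_{K+1}\|^2\le\tfrac19 . \tag{5}$$
After projection onto the unit ball, we may assume $\|\tilde u\|\le1$.

Let $\Pi_t$ consist of the first $t$ messages, $0\le t\le q$. The inputs giving a fixed value of $\Pi_t$ form a product set. This has the following standard consequence.

**(R)** Given $\Pi_t$, the inputs $X$ and $Y$ are independent, and they remain so after conditioning on any of the $U_i$ and $V_i$. A message of Bob does not change the conditional law of $X$.

We fix Borel versions of all conditional laws, defined for every value of the conditioning variables.

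The first step separates from $u_j$ the part that can be located in a subspace of small dimension. For $1\le j\le K+1$ let
$$\mathcal F_{t,j}=\sigma(\Pi_t,X,V_{\ge j}),\qquad \Sigma_{t,j}=\mathbf E[u_ju_j^T\mid\mathcal F_{t,j}].$$
With $\psi(s)=\min\{1,\sqrt{8/(rs)}\}$ and $\psi(0)=1$, define
$$w_{t,j}=\psi(\Sigma_{t,j})u_j,\qquad v_{t,j}=u_j-w_{t,j}.$$
Let $E_{t,j}$ be the span of the eigenvectors of $\Sigma_{t,j}$ with eigenvalues greater than $8/r$. Since $\operatorname{tr}\Sigma_{t,j}=1$,
$$v_{t,j}\in E_{t,j},\quad \|v_{t,j}\|\le1,\quad \dim E_{t,j}\le\frac r8,\quad \mathbf E[w_{t,j}w_{t,j}^T\mid\mathcal F_{t,j}]\preceq\frac8rI. \tag{6}$$
By (R), the law of $V_{<j}$ given $\mathcal F_{t,j}$ depends only on $(\Pi_t,V_{\ge j})$. Hence $\Sigma_{t,j}$ and $E_{t,j}$ are functions of $(\Pi_t,U_{<j},V_{\ge j})$, and $v_{t,j}$ is a function of $(\Pi_t,U_{<j},Y)$.

**Lemma 1** *Let $\delta_{t,j}=\mathbf E\operatorname{dist}^2(V_jU_jv_{t,j},E_{t,j+1})$. Then*
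$$\sum_{j=1}^K\delta_{t,j}\le1\ \text{ for every } t,\qquad \mathbf E\|w_{q,j}\|^2\le\tfrac18\ \text{ for every } j. \tag{7}$$

**Proof.** Fix $t$ and omit it from the notation. Let $\mathcal C_j$ be the convex set of square integrable random vectors $w$ with $\mathbf E[ww^T\mid\mathcal F_j]\preceq(8/r)I$. Choose an $\mathcal F_j$-measurable orthonormal eigenbasis $(\xi_i)$ of $\Sigma_j$, with eigenvalues $s_i$. For $w\in\mathcal C_j$, the conditional triangle inequality gives
$$\mathbf E[\langle u_j-w,\xi_i\rangle^2\mid\mathcal F_j]\ge\big(\sqrt{s_i}-\sqrt{8/r}\big)_+^2,$$
with equality for $w=w_j$. Thus $w_j$ is the point of $\mathcal C_j$ nearest to $u_j$ in $L^2$.

The orthogonal matrix $V_jU_j$ is $\mathcal F_j$-measurable, and $\mathcal F_{j+1}\subset\mathcal F_j$. Therefore $w'=V_jU_jw_j$ belongs to $\mathcal C_{j+1}$. The inequality for the projection onto a convex set gives
$$\mathbf E\|u_{j+1}-w'\|^2\ge\mathbf E\|u_{j+1}-w_{j+1}\|^2+\mathbf E\|w_{j+1}-w'\|^2 .$$
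Equivalently,
$$\mathbf E\|v_j\|^2-\mathbf E\|v_{j+1}\|^2\ge\mathbf E\|V_jU_jv_j-v_{j+1}\|^2 .$$
The right hand side is at least $\delta_j$. Summation over $j$ proves the first assertion.

For $t=q$, the vector $x=(V_KU_K\cdots V_jU_j)^T\tilde u$ is $\mathcal F_j$-measurable. It satisfies $\|x\|\le1$ and $\mathbf E\|u_j-x\|^2\le1/9$. Since $0\le\psi\le1$, we have $\|w_j\|^2\le\langle w_j,u_j\rangle$. By (6),
$$\mathbf E\|w_j\|^2\le\mathbf E\langle w_j,x\rangle+\mathbf E\langle w_j,u_j-x\rangle\le\sqrt{8/r}+\tfrac12\mathbf E\|w_j\|^2+\tfrac1{18}.$$
Hence $\mathbf E\|w_j\|^2\le\frac19+2\sqrt{8/r}\le\frac18$ when $r_0$ is large enough. ∎

The second step measures how much of $U_j$ is still unknown. Let $P$ be a uniformly distributed orthogonal projector of rank $r/2$, independent of $(X,Y)$. It is used only in the analysis. For $1\le j\le K$ put $\mathcal G_{t,j}=\sigma(\Pi_t,U_{<j})$ and
$$R_{t,j}=U_j-\mathbf E[U_j\mid\mathcal G_{t,j},P,PU_j],\qquad D_{t,j}=\mathbf E[R_{t,j}^TR_{t,j}\mid\mathcal G_{t,j}].$$
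Set $D_{q+1,j}=0$ and, for $0\le t\le q$,
$$\Gamma_{t,j}=D_{t,j}-\mathbf E[D_{t+1,j}\mid\mathcal G_{t,j}].$$
For fixed $x$, the number $x^TD_{t,j}x$ is an averaged conditional variance of $U_jx$. Further conditioning decreases it on average, so
$$0\preceq\Gamma_{t,j}\preceq D_{t,j}\preceq I. \tag{8}$$

**Lemma 2** *We have $D_{0,j}=\frac12I$, and*
$$\sum_{j=1}^K\sum_{t=0}^{q-1}\mathbf E\operatorname{tr}\Gamma_{t,j}\le\frac{12B}r. \tag{9}$$

**Proof.** Given $(U_{<j},P,PU_j)$, the matrix $W=(I-P)U_j$ is a uniformly distributed isometry from $\ker(PU_j)$ onto $\ker P$, extended by zero. In suitable bases it is a Haar matrix of order $k=r/2$. Its conditional mean is zero, so $R_{0,j}=W$ and $D_{0,j}=\frac12I$.

Let $\bar W=\mathbf E[W\mid\mathcal G_{q,j},P,PU_j]$. Then $R_{q,j}=W-\bar W$ and $\|W\|_F^2=r/2$. Thus the inner sum in (9) equals
$$r/2-\mathbf E\operatorname{tr}D_{q,j}=\mathbf E\|\bar W\|_F^2 .$$

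Write a standard Gaussian $k\times k$ matrix in polar form, $G=OH$. The factor $O$ is Haar distributed and independent of $H$, and $\mathbf EH=\beta I$ for some $\beta>0$. We have $\mathbf E\operatorname{tr}H^2=k^2$ and $\mathbf E\operatorname{tr}H^4=k^2(2k+1)\le3k^3$. Hölder's inequality then gives $\beta^2\ge k/3$. By Jensen's inequality, for every matrix $Z$,
$$\mathbf Ee^{\langle Z,O\rangle}\le\mathbf Ee^{\langle Z,G\rangle/\beta}\le e^{3\|Z\|_F^2/r}.$$
By the variational formula for relative entropy, a law on $\mathrm O(k)$ with mean $\bar O$ therefore has relative entropy, with respect to Haar measure, at least
$$\sup_Z\big(\langle Z,\bar O\rangle-3\|Z\|_F^2/r\big)=r\|\bar O\|_F^2/12 .$$
Apply this to the conditional law of $W$ and average. With $\mathrm I$ denoting mutual information, we get
$$\frac r{12}\mathbf E\|\bar W\|_F^2\le\mathrm I(U_j;\Pi_q\mid U_{<j},P,PU_j)\le\mathrm I(U_j;\Pi_q\mid U_{<j}).$$
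The last inequality holds because $P$ is independent of $(X,Y)$ and $PU_j$ is a function of $(P,U_j)$. By the chain rule, the right hand sides sum to $\mathrm I(X;\Pi_q)\le B\ln2$. ∎

The next lemma links the two steps. It has to be uniform in the vector $a$, since we shall apply it to a vector that depends on $V$.

**Lemma 3** *Let $(P,\Delta,F)$ be a random triple, with any joint law such that $P$ is a uniformly distributed projector of rank $r/2$, $\Delta$ is an $r\times r$ matrix with $P\Delta=0$ and $\|\Delta\|\le2$, and $F$ is a subspace with $\dim F\le r/4$. There is a set $\mathcal B\subset\mathrm O(r)$ of Haar measure at most $e^{-r^2/32}$ such that, for all fixed $V\notin\mathcal B$ and $\|a\|\le1$,*
$$\mathbf E\|\Delta a\|^2\le C_1\big(\mathbf E\operatorname{dist}^2(V\Delta a,F)+e^{-r/64}\big). \tag{10}$$

**Proof.** Let $\xi$ be uniform on the unit sphere of a space of dimension at most $r$, and let $Q$ be an orthogonal projector of rank at least $r/2$ in that space. Then $\|Q\xi\|^2$ stochastically dominates a $\mathrm{Beta}(r/4,r/4)$ variable. Integrating the density gives
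$$\mathbf P(\|Q\xi\|\le\theta)\le\binom{r/2-1}{r/4}\theta^{r/2}\le(2\theta)^{r/2}. \tag{11}$$

Put $\alpha=1/200$. Fix a subspace $E$ with $\dim E\le r/8$, and an $\alpha$-net of its unit sphere with at most $(3/\alpha)^{r/8}$ points. By (11), except with probability $(3/\alpha)^{r/8}(4\alpha)^{r/2}\le e^{-r}$, all net points $x'$ satisfy $\|Px'\|>2\alpha$. In that case $\|Px'\|\ge\alpha\|x'\|$ on all of $E$. If $Px=0$ and $x'$ is the projection of $x$ onto $E$, then
$$\alpha\|x'\|\le\|P(x'-x)\|\le\operatorname{dist}(x,E).$$
So, with probability at least $1-e^{-r}$,
$$\operatorname{dist}(x,E)\ge\tfrac\alpha2\|x\|\quad\text{for all }x\in\ker P. \tag{12}$$

Fix $a$ and define
$$h_a(V)=\mathbf P\big(\operatorname{dist}(V\Delta a,F)<\alpha^2\|\Delta a\|\big).$$
Take $k=r/8$ independent copies $(P_i,\Delta_i,F_i)$ of the triple, and an independent Haar matrix $V$. Put $x_i=\Delta_ia$. Then $\mathbf E\,h_a(V)^k$ is the probability that all $k$ events $\operatorname{dist}(Vx_i,F_i)<\alpha^2\|x_i\|$ occur.

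Condition on the first $i-1$ triples and on the restriction of $V$ to $E=\operatorname{span}(x_1,\dots,x_{i-1})$. This determines the first $i-1$ events. By (12), $d=\operatorname{dist}(x_i,E)$ is at least $\alpha\|x_i\|/2$, except with probability $e^{-r}$.

Now condition on the $i$-th triple as well. Then $Vx_i\in VE+d\,\xi$, with $\xi$ uniform on the unit sphere of $(VE)^\perp$. The projector $Q$ onto $(VE+F_i)^\perp$ has rank at least $r/2$. By (11), except with probability $(4\alpha)^{r/2}\le e^{-r}$,
$$\operatorname{dist}(Vx_i,F_i)\ge d\,\|Q\xi\|\ge2\alpha d .$$
So the $i$-th event has conditional probability at most $2e^{-r}$, and $\mathbf E\,h_a(V)^k\le(2e^{-r})^k$. By Markov's inequality, the set where $h_a(V)>2e^{-r/2}$ has measure at most $e^{-r^2/16}$.

Fix an $e^{-r/64}$-net of the unit ball with at most $(3e^{r/64})^r\le e^{r^2/32}$ points. Let $\mathcal B$ be the union of the above sets over the net points $a$. For $V\notin\mathcal B$ and $a$ in the net,
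$$\mathbf E\|\Delta a\|^2\le\alpha^{-4}\,\mathbf E\operatorname{dist}^2(V\Delta a,F)+8e^{-r/2}.$$
Both expectations are 8-Lipschitz functions of $a$ on the unit ball, and (10) follows. ∎

**Theorem 1** *There are constants $c_0>0$ and $r_0$ with the following property. If $r\ge r_0$ is a multiple of 8 and $1\le K\le e^{r/64}$, then every protocol satisfying (5) has*
$$q+1+\frac B{r^2}\ge c_0K. \tag{13}$$

**Proof.** We may assume $q+1\le K$.

*Step 1: the exceptional sets.* Fix $t$, $j$ and values of $(\Pi_t,U_{<j},V_{>j})$. Then $E_{t,j+1}$ is a function $E(U_j)$ of $U_j$ alone. Draw $U$ from the law of $U_j$ given $\mathcal G_{t,j}$, and draw $P$ independently. Let $U'$ be a conditionally independent copy of $U$ given $(P,PU)$.

The triple formed by $P$, $\Delta=U-U'$ and $F=E(U)+E(U')$ satisfies the hypotheses of Lemma 3. Let $\mathcal B_{t,j}$ be the resulting set. By its construction, it depends measurably on $(\Pi_t,U_{<j},V_{>j})$. For fixed $a$ and $V$ we have
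$$\mathbf E\|\Delta a\|^2=2a^TD_{t,j}a,\qquad \mathbf E\operatorname{dist}^2(V\Delta a,F)\le4\,\mathbf E\operatorname{dist}^2(VUa,E(U)).$$

Let $\chi_{t,j}$ be the indicator of the event that $V_j\notin\mathcal B_{s,j}$ for all $s\le t$. The data $(\Pi_t,U_{<j},Y)$ determine $\chi_{t,j}$, $V_j$ and $v_{t,j}$. Given these data, $U_j$ has the law of $U$, by (R). We may thus apply (10) conditionally, with $V=V_j$ and $a=v_{t,j}$. Taking expectations gives
$$2\,\mathbf E\big[\chi_{t,j}\,v_{t,j}^TD_{t,j}v_{t,j}\big]\le4C_1\delta_{t,j}+C_1e^{-r/64}. \tag{14}$$

*Step 2: few indices are exceptional.* Fix $X$ and a string $\pi\in\{0,1\}^B$, and form the sets $\mathcal B_{t,j}$ with the prefixes of $\pi$ in place of $\Pi_t$. Their union over $t$ depends on $Y$ only through $V_{>j}$. It has measure at most $(q+1)e^{-r^2/32}\le e^{-r^2/64}$.

Let $Z_\pi$ be the number of indices $j$ for which $V_j$ lies in this union. Integrating over $V_1,V_2,\dots,V_K$ in this order, with respect to Haar measure, we get $\mathbf Ee^{r^2Z_\pi/64}\le2^K$. Summing over $\pi$ shows that $\mathbf Ee^{r^2Z_{\Pi_q}/64}\le2^{B+K}$. By Jensen's inequality,
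$$\sum_{j=1}^K\mathbf P(\chi_{q,j}=0)=\mathbf EZ_{\Pi_q}\le\frac{64(B+K)}{r^2}. \tag{15}$$

*Step 3: summation over the messages.* Fix $j$ and omit it from the notation. The numbers $g_t=u^TD_tu$ lie in $[0,1]$, with $g_0=\frac12$ and $g_{q+1}=0$. Telescoping up to the first $t$ with $\chi_t=0$, we obtain
$$\tfrac12\le\sum_{t=0}^q\mathbf E[\chi_t(g_t-g_{t+1})]+\mathbf P(\chi_q=0). \tag{16}$$
We claim that $\mathbf E[\chi_t(g_t-g_{t+1})]=\mathbf E[\chi_tu^T\Gamma_tu]$. For $t=q$ this follows from $\Gamma_q=D_q$. If message $t+1$ is Bob's, then $D_{t+1}=D_t$ by (R), and both sides vanish. If it is Alice's, then given $\mathcal G_t$ the matrix $D_{t+1}$ is a function of $X$, while $(\chi_t,u)$ is a function of $Y$. They are conditionally independent, which proves the claim.

By (8) and $u=v_t+w_t$,
$$\mathbf E[\chi_tu^T\Gamma_tu]\le2\,\mathbf E[\chi_tv_t^TD_tv_t]+2\,\mathbf E[w_t^T\Gamma_tw_t].$$
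The first term is bounded by (14). Since $\Gamma_t$ is $\mathcal F_t$-measurable, (6) bounds the second term by $(16/r)\,\mathbf E\operatorname{tr}\Gamma_t$. We use this for $t<q$. For $t=q$ we use instead the bound $2\,\mathbf E\|w_q\|^2\le\frac14$ from (7).

Insert these estimates in (16) and sum over $j$. By (7), (9), (15) and $Ke^{-r/64}\le1$,
$$\frac K2\le5C_1(q+1)+\frac{192B}{r^2}+\frac K4+\frac{64(B+K)}{r^2}.$$
Since $64/r^2\le1/8$, this gives (13). ∎

**Remark 3** Neither resource in (13) can be omitted. The players can use $2K$ messages of $O(r\ln(2K))$ bits each. Alternatively, Bob can send rounded versions of all his matrices in one message of $O(Kr^2\ln(2K))$ bits.

Three devices in the proof have known ancestors. Conditioning on the earlier inputs of one player and the later inputs of the other is familiar from direct sum theorems [3]. Revealing $PU_j$ is a form of pinning by random observations [12]. Testing one matrix on many robustly independent vectors is used in memory lower bounds such as [11].

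We now encode the game in a column sweep. We use the classical fact that many projections onto slowly turning subspaces imitate a rotation (see e.g. [8]).

Let $h\ge2$, $\theta_l=l\pi/(2h)$, $O_{2j-1}=U_j$ and $O_{2j}=V_j$. The matrix $A$ has $2K+1$ blocks of $r$ rows, labelled $0,\dots,2K$. It has one column for each triple $(k,l,i)$ with $1\le k\le2K$, $1\le l\le h$, $1\le i\le r$, in lexicographic order. This column equals
$$-\sin\theta_l\;O_k^Te_i\ \text{ in block }k-1,\qquad \cos\theta_l\;e_i\ \text{ in block }k, \tag{17}$$
and is zero elsewhere. If $2Khr<n$, we repeat the last column until there are $n$ columns, which does not change $\Phi$. The vector $y$ equals $e_1$ in block 0 and is zero elsewhere. Thus (1) holds, and no row of $A$ is zero.

**Lemma 4** *The vector $\Phi(y)$ equals $\gamma u_{K+1}$ in block $2K$ and is zero elsewhere, where*
$$\gamma=\cos^{2Kh}\frac\pi{2h}\ge e^{-5K/h}.$$

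**Proof.** For fixed $(k,l)$, the $r$ columns (17) are orthonormal. Within the blocks $k-1$ and $k$, their orthogonal complement consists of the vectors
$$J_lu=(\cos\theta_l\,u,\ \sin\theta_l\,O_ku),\qquad u\in\mathbb R^r.$$
On these blocks the $r$ projections therefore compose to $J_lJ_l^T$, which maps $J_{l-1}u$ to $\cos(\pi/2h)J_lu$. Hence the columns with first index $k$ map $(u,0)$ to $\cos^h(\pi/2h)\,(0,O_ku)$. Induction on $k$ gives the formula. The estimate follows from $\cos x\ge e^{-x^2}$ on $[0,\pi/4]$. ∎

**Theorem 2** *There is a constant $c>0$ with the following property. Let $n\ge2$, $S\ge\ln^2n$ and $0<\varepsilon\le1/10$. For some $m\le n$, and hence for all $m\ge n$, every row-generation algorithm with accuracy $\varepsilon$ on $m\times n$ matrices has*
$$p\ \ge\ c\,\min\big\{N,\sqrt{N\ell}\,\big\}. \tag{18}$$

**Proof.** Put $C_2=\max\{8,r_0\}$ and, for a small constant $c_1>0$,
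$$r=8\lceil C_2\sqrt S\rceil,\qquad K=\big\lfloor c_1\min\{N,\sqrt{N\ell}\}\big\rfloor,\qquad h=2+\lfloor15K/\ell\rfloor .$$
If $K=0$, then (18) follows from $p\ge1$. Otherwise,
$$2Khr\le(4K+30K^2/\ell)\,r\le16C_2(4c_1+30c_1^2)\,n\le n$$
when $c_1$ is small enough. So the construction (17) is possible, with $m=(2K+1)r\le n$. Moreover, $K\le n\le e^{r/64}$, and $\gamma\ge\varepsilon^{1/3}$ by Lemma 4.

The rows in the even blocks depend only on $X$, and those in the odd blocks only on $Y$. Order the rows so that block $2K$ comes first, then the other even blocks, and then the odd blocks. With a common seed, the players simulate each pass by two messages of $S$ bits. Alice processes her rows and sends the accumulator. Bob processes his rows and returns it. Both of them then know the record.

In the last pass Alice obtains the part of $\tilde y$ in block $2K$. She divides it by $\gamma$ and projects it onto the unit ball, which gives $\tilde u$. Then
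$$\mathbf E\|\tilde u-u_{K+1}\|^2\le(\varepsilon/\gamma)^2+4\cdot0.01\le10^{-4/3}+0.04<\tfrac19 .$$
We fix a seed for which (5) holds. Theorem 1, with $q=2p$ and $B=2pS\le pr^2$, yields $4p\ge c_0K$. This proves (18). Larger values of $m$ are obtained by appending zero rows. ∎

The difficulty remains if only the reconstructed image is wanted.

**Corollary 1** *Under the hypotheses of Theorem 2, let $x^1$ be the first KE iterate for $x^0=0$ and $b=y$. For some $m\le n$, the bound (18) holds for every algorithm whose final record and seed determine a vector $\tilde x$ such that, on each input satisfying (1) and having no zero row, $\|\tilde x-x^1\|\le\varepsilon/\sqrt n$ with probability at least $0.99$.*

**Proof.** In the above construction, the first $r$ rows do not depend on $(X,Y)$. They have disjoint supports and norms at most $\sqrt n$. Their projections $f_1,\dots,f_r$ are applied last, so
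$$\langle A_i,x^1\rangle=b_i-\Phi(b)_i=-\gamma(u_{K+1})_i,\qquad i=1,\dots,r.$$
Hence the vector $(-\langle A_i,\tilde x\rangle)_{i\le r}$ is within $\varepsilon$ of $\gamma u_{K+1}$ whenever the algorithm succeeds. Alice can compute it, and the proof of Theorem 2 applies. ∎

**Remark 4** The hard matrices have $O(\sqrt S)$ nonzero entries per column. The proof also covers two processors with unlimited memory, each storing its own share of the rows, which exchange $S$ bits in each of $p$ rounds.

## 4 A matching algorithm

We solve the triangular system (3) by the proximal point iteration [16]
$$(\lambda I+M)z^{t+1}=A^Ty+\lambda z^t,\qquad\lambda\ge3 .$$
Because of the shift $\lambda$, each diagonal block can be handled through a small random sample of its entries. Because $M$ is triangular, different iterations can proceed at the same time on different blocks, as in the wavefront method [9].

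Split $\{1,\dots,n\}$ into $K\le n$ consecutive blocks, each of size at most $2n/K$. Put $\mu=\lambda+1$, $\rho=3/\lambda$ and
$$H_k=\lambda I+M_{kk}=\mu I+L_{kk}.$$
Let $\Theta$ be a random diagonal matrix of the same order as $H_k$. Its diagonal entries are independent, and equal $1/\rho$ with probability $\rho$ and 0 otherwise. The following estimate is in the spirit of variance reduction [7].

**Lemma 5** *Let $G=\mu I+L_{kk}\Theta$. For every fixed vector $x$,*
$$\mathbf E\|(I-G^{-1}H_k)x\|^2\le\tfrac15\|x\|^2. \tag{19}$$

**Proof.** Write $H=H_k$ and $f=(I-G^{-1}H)x$. From $Gf=L_{kk}(\Theta-I)x$ we get $Hf=L_{kk}(\Theta-I)(x-f)$. The matrix $W=H^{-1}L_{kk}=I-\mu H^{-1}$ is strictly lower triangular, and
$$f=\sum_j(\Theta_{jj}-1)(x_j-f_j)\,W^j .$$
Thus $f_j$ depends only on the $\Theta_{ii}$ with $i<j$, and the summands are martingale differences. Consequently $\mathbf Ef=0$ and
$$\mathbf E\|f\|^2=(\rho^{-1}-1)\sum_j\|W^j\|^2\,\mathbf E(x_j-f_j)^2 .$$
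Let $v=H^{-1}e_j$. Then $v_j=1/\mu$, and (4) gives $(\mu-\frac12)\|v\|^2\le\langle Hv,v\rangle=1/\mu$. Hence
$$\|W^j\|^2=\mu^2\|v\|^2-1\le\frac1{2\mu-1}.$$
Since $(\rho^{-1}-1)/(2\mu-1)\le1/6$, we obtain $\mathbf E\|f\|^2\le\frac16(\|x\|^2+\mathbf E\|f\|^2)$, which is (19). ∎

Let $\Omega$ be the set of indices where $\Theta$ is nonzero. A system $Gx=g$ is solved in two stages:
$$(\mu I+\rho^{-1}L_{\Omega\Omega})\,x_\Omega=g_\Omega,\qquad x=\mu^{-1}(g-L_{kk}\Theta x). \tag{20}$$
The first stage uses only the submatrix $L_{\Omega\Omega}$. By (4), the inverse of its matrix has norm at most $(\mu-\lambda/6)^{-1}\le1$. The second stage is one product with $L_{kk}$, since $\Theta x$ depends only on $x_\Omega$.

**Algorithm PS (pipelined sweep).** The parameters are $K,\lambda,T,t_*$.

1. For each block $k$, draw $T$ independent matrices $\Theta$, which define $G_{k,1},\dots,G_{k,T}$. Accumulate and record the corresponding submatrices $L_{\Omega\Omega}$. Set $z^0=0$.
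2. For $\tau=1,\dots,K+t_*-1$, treat simultaneously all pairs $(k,t)$ with $k+t=\tau$, $1\le k\le K$ and $0\le t<t_*$. For each pair compute
$$g_k^t=(A^Ty)_k-\sum_{i<k}M_{ki}z_i^{t+1}-M_{kk}z_k^t, \tag{21}$$
$$d_0=0,\qquad d_i=d_{i-1}+G_{k,i}^{-1}(g_k^t-H_kd_{i-1})\quad(i=1,\dots,T), \tag{22}$$
and set $z_k^{t+1}=z_k^t+d_T$.
3. Output $\tilde y=y-Az^{t_*}$.

All the vectors on the right of (21) are available from smaller values of $\tau$.

**Theorem 3** *Let $n$ be sufficiently large, $m\le n^{\ln n}$, $S\ge n$ and $e^{-N}\le\varepsilon\le1/10$. With suitable parameters and rounding, Algorithm PS is a row-generation algorithm with accuracy $\varepsilon$ and*
$$p=O\big(\sqrt{N\ell}\,\ln^4n\big). \tag{23}$$

**Proof.** We have $\ell\le N\le\sqrt n$. Take
$$K=\lceil\sqrt{N\ell}\,\rceil,\qquad\lambda=3\sqrt{N/\ell},\qquad T=\lceil5\ln n\rceil,\qquad\kappa=\frac{\lambda+1/4}{\lambda+1/2}.$$
Let $t_*$ be the least integer with $\sqrt n\,\kappa^{t_*}\le\varepsilon$. Then $t_*=O(\lambda(\ell+\ln n))=O(\sqrt{N\ell}\ln n)$.

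*Step 1: the samples.* Let $Q_k=(I-G_{k,T}^{-1}H_k)\cdots(I-G_{k,1}^{-1}H_k)$. By Lemma 5 and independence,
$$\sum_k\mathbf E\|Q_k\|_F^2\le n5^{-T}\le n^{-7}.$$
Each sample has $\mathbf E|\Omega|\le6n/(K\lambda)\le2\sqrt S$, and hence $\mathbf E|\Omega|^2\le6S$. By Markov's inequality, for large $n$ the following holds with probability at least $0.99$:
$$\|Q_k\|\le\frac1{16n^3}\ \text{ for all }k,\qquad\sum|\Omega|^2\le1200\,KTS. \tag{24}$$
The sum runs over all $KT$ samples. If the second condition fails, the algorithm outputs zero. From now on we assume (24).

*Step 2: one block.* Suppose that $\|g_k^t\|\le2n\kappa^t$. In exact arithmetic, $g_k^t-H_kd_T=H_kQ_kH_k^{-1}g_k^t$. Since $\|H_k\|\|H_k^{-1}\|\le n$, this residual has norm at most $\kappa^t/(8n)$.

The data enter (20)-(22) only through the recorded entries of $L$, the components of $g_k^t$, and the components of products of $L_{kk}$ with known vectors. Each of these is a sum over $i$ of terms computable from $(A_i,y_i)$, the record and the seed.

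Consider such a sum, known to have modulus at most $R$, which is wanted with error at most $\eta\le R$. We round each term to the nearest integer multiple of $\eta/m$, and add the integers modulo $\lceil4mR/\eta\rceil$. Their true total has modulus at most $3mR/(2\eta)$, so the residue determines it. This takes $O(\ln(2mR/\eta))$ bits, however large the individual terms are.

The recursion (22) consists of $O(T)$ linear operations, each of norm $n^{O(1)}$. The inverses in (20) have norm at most 1, so errors $\zeta$ in the recorded entries change them by at most $n^{O(1)}\zeta$ when $\zeta$ is small. Allow errors $\zeta$ in these entries and $\zeta\kappa^t$ in all the other sums. Then all intermediate vectors have norm at most $n^{O(T)}\kappa^t$, and $H_kd_T$ changes by at most $n^{O(T)}\zeta\kappa^t$. With $\zeta=n^{-CT}$ for a large constant $C$, the computed vector satisfies
$$\|H_kd_T-g_k^t\|\le\frac{\kappa^t}{4n}, \tag{25}$$
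and each sum takes $O(\ln m+T\ln n)=O(\ln^2n)$ bits.

*Step 3: convergence.* Let $e^t=z^t-z$. We prove $\|e^t\|\le\kappa^t$ by induction. For $t=0$ this follows from (3).

Assume it for $t$, and let $\omega_k=H_kd_T-g_k^t$ be the residual in block $k$, with $g_k^t$ given exactly by (21). Then
$$(\lambda I+M)e^{t+1}=\lambda e^t+\omega .$$
Suppose that (25) holds for the first $k$ blocks, where $k=0$ is allowed. Since $M$ is triangular, we may restrict this equation to those blocks. By (4),
$$\|e^{t+1}_{\le k}\|\le\frac{\lambda\kappa^t+\kappa^t/4}{\lambda+1/2}=\kappa^{t+1}.$$
If $k<K$, it follows that
$$g_{k+1}^t=-\sum_{i\le k}M_{k+1,i}\,e_i^{t+1}-M_{k+1,k+1}\,e_{k+1}^t$$
has norm at most $2n\kappa^t$. By Step 2, (25) then holds for block $k+1$. Continuing up to $k=K$ completes the induction. Since $\|A\|\le\sqrt n$, we obtain $\|\tilde y-\Phi(y)\|\le\sqrt n\,\kappa^{t_*}\le\varepsilon$.

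*Step 4: the number of passes.* One pass can accumulate at least a constant times $S/\ln^2n$ sums. By (24), the first part of the algorithm takes $O(KT\ln^2n)$ passes.

For each $\tau$, the active pairs belong to different blocks. Together they need $2T+1$ successive batches of at most $n\le S$ sums. The second part therefore takes $O((K+t_*)T\ln^2n)$ passes, and the output takes one more. This gives (23). ∎

**Remark 5** Algorithm PS only adds contributions of individual rows. It can therefore be run with the rows distributed over any number of processors, with one global summation of at most $S$ bits per pass. By Remark 4, its number of rounds is optimal there too, up to the factor $O(\ln^4n)$, in the worst case over distributions of the rows.

**Final remarks and future work.** For $n\le m\le n^{\ln n}$, $S\ge n$ and $e^{-N}\le\varepsilon\le1/10$, Theorems 2 and 3 determine the cost of one column sweep in the model of Definition 1. Up to a factor $O(\ln^4n)$, it is
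$$\Big(\frac{n\ln(1/\varepsilon)}{\sqrt S}\Big)^{1/2}\ \text{ passes}.$$
In particular, take $m\le n$ and a memory of $O(m+n)$ numbers of $O(\ln n)$ bits. Reproducing the sweep of KE with error $1/10$ then takes, in the worst case, at least a constant times $(n/\ln n)^{1/4}$ passes. An iteration of KECG takes three.

The lower bound concerns a prescribed order of the rows and worst-case matrices. It does not cover algorithms that choose which row to generate next, and it makes no claim about a particular scanning geometry. It also concerns the KE iterates, and not the least squares problem itself. The upper bound is asymptotic and does not count arithmetic. Its record occupies $pS$ bits, which is $O(n^{5/4}\ln^4n)$ for $S=n$ and fixed $\varepsilon$. We leave open whether the same number of passes can be reached with nearly linear total storage.
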